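# Restricted Chase Termination: For Guarded Rules, More than Fairness Can Be Too Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether all fair runs of the restricted chase terminate on all databases is $\Pi^1_1$-complete for arbitrary existential rules, and decidable for constant-free single-head guarded rules. Carral, Gerlach, Larroque and Thomazo proposed replacing fairness with a deadline condition, which they call breadth-first, because this brings the general problem down to $\Pi^0_2$. Another natural replacement, with the same upper bound, is to pick triggers uniformly at random and ask for termination with probability one. We show that both replacements destroy the decidable case. Under either of them, termination on all databases is $\Pi^0_2$-complete already for constant-free single-head guarded rules of arity at most three. For random choice, the same holds for termination on a given database.

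## 1 Introduction

The restricted chase repairs the violations of a set of existential rules one at a time, and whether it stops depends on the order of the repairs. The usual termination problem quantifies over all *fair* orders, in which no violation is ignored forever. Carral, Gerlach, Larroque and Thomazo [5] proved that this problem is $\Pi^1_1$-complete. They identified fairness as the cause, and recommended a stronger condition: if $n$ triggers are waiting, all of them must be dealt with during the next $n$ steps.

Such a recommendation should also be tested on the rules for which termination can be decided. The central example is the class of single-head guarded rules [9]. We carry out this test for the deadline condition and for the other classical way of obtaining fairness, which is randomness. That is, we study:

- the class $\mathsf{CTR}^{b1r}_\forall$ of rule sets for which, on every database, all chase sequences that meet the deadlines of [5] are finite;
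- the class $\mathsf{CTR}^{rnd}$ of rule sets for which, on every database, choosing triggers uniformly at random leads to termination with probability one.

We prove that **both classes are $\Pi^0_2$-complete, even for constant-free single-head guarded rules of arity at most three**. Under either condition, guarded rules are thus exactly as hard as arbitrary ones. In particular, neither termination nor non-termination has a complete system of effectively checkable finite certificates.

Guarded rules only build trees, so the usual encodings of computations in grids are unavailable. We store the computation in the schedule instead. A *runner* is a unary fact that is passed down a branch of the chase, and the time by which it trails the tip of the branch represents a counter. A race between the runner and the tip decides which successor is created, and so implements a zero test.

The main difficulty is that an arbitrary database may omit a runner. The corresponding counter then looks infinite, a loop that counts it down never ends, and no rule body can test for the absence. For deadlines, we solve this by accounting: a branch survives only by constantly jumping the queue, which it can afford only if all of its runners are present. For random choice, we use the following phenomenon.

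**Example 1.** Let $\star$ be a constant, and consider for $c=1,\dots,d$ the rules
$$A(x)\to\exists y.\,E_c(x,y)\qquad A(x)\to E_c(x,\star)\qquad E_c(x,y)\to A(y).$$
On $\{A(a)\}$ there is an infinite fair chase sequence for every $d\ge1$. Under random choice, a null gets a fresh $E_c$-successor exactly if the first rule beats the second, which has probability $1/2$. The nulls therefore form Galton–Watson trees with mean offspring $d/2$. The chase terminates almost surely if and only if $d\le2$.

We run every loop in the critical regime $d=2$. An endless loop then dies out, whereas a loop that ends loses nothing in expectation, however long it takes. It remains to compute reliably with counters that are exposed to noise. This must work on every infinite branch of a random tree, including the atypical ones.

After preliminaries in Section 2 and related work in Section 3, we treat deadlines in Section 4 and random choice in Section 5. Section 6 lists open problems.

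## 2 Preliminaries

**Rules.** A *rule* is a formula $B[\vec x,\vec y]\to\exists\vec z.\,H[\vec y,\vec z]$, where the *body* $B$ and the *head* $H$ are conjunctions of atoms over variables and constants. It is *guarded* if one body atom contains all body variables, and *single-head* if $H$ is one atom. A *fact* is an atom over constants and nulls. A *database* is a finite set of null-free facts. A *knowledge base* (KB) is a pair $\langle\Sigma,D\rangle$ of a finite rule set and a database.

**The Chase.** A *trigger* is a rule together with a substitution for its body variables. It is *loaded* for a fact set $F$ if the substitution maps the body into $F$, and *obsolete* if some extension of it maps the head into $F$. It is *active* if it is loaded and not obsolete. Applying it adds the instantiated head, with fresh nulls for $\vec z$.

**Definition 2.** A *derivation* for $\langle\Sigma,D\rangle$ is a maximal sequence $D=F_0,F_1,\dots$ in which each step applies an active trigger. Let $n_i$ be the number of triggers active for $F_i$.

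- The derivation is *fair* if every trigger active for some $F_i$ is obsolete for some later $F_j$.
- It is a *breadth-first chase sequence* [5] if one can always take $j\le i+n_i$.
- The *random chase* is the random derivation in which each of the $n_i$ active triggers is applied next with probability $1/n_i$.

Let $\mathsf{CTK}^{b1r}_\forall$ be the class of KBs whose breadth-first chase sequences are all finite. Let $\mathsf{CTK}^{rnd}$ be the class of KBs whose random chase is almost surely finite. A rule set is in $\mathsf{CTR}^{b1r}_\forall$ or $\mathsf{CTR}^{rnd}$ if all of its KBs are in the corresponding class. Level-by-level strategies are also often called breadth-first, but here the term always has the meaning of Definition 2.

A trigger of a guarded rule is determined by the image of its guard, so $n_i=O(i+1)$ for guarded rule sets. Since $\sum_i 1/n_i$ diverges, their random chase is almost surely fair.

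**Rules Used in the Reductions.** We use unary predicates, binary *edge* predicates $E_t$, and one constant $\star$. Every head has one of the forms $A(x)$, $E_t(x,\star)$ and $\exists y.\,E_t(x,y)$. We call $x$ the *location* of such a head, and likewise for facts. A null $y$ created in $E_t(x,y)$ is the *$t$-child* of $x$. The fact $E_t(x,\star)$ *blocks* the creation of this child.

Every null has exactly one incoming edge, and every term has at most one $t$-child. Hence a derivation has finitely many facts at each location, and it is infinite exactly if it creates infinitely many nulls.

We write $B\Rightarrow^m A(x)$ for the chain of $m$ rules $B\to A_1(x)$, $A_1(x)\to A_2(x)$, …, $A_{m-1}(x)\to A(x)$ with fresh predicates $A_l$. To *double* a rule is to add a copy with renamed variables. The two corresponding triggers are *twins*.

The constant is only a convenience. To remove it, give every atom of every rule an additional last argument $w$, and replace $\star$ by the variable $w$. The rules stay guarded and single-head, and have arity at most three. The last argument of a fact is always a database constant, and all facts that mention a given null agree on it. Our proofs apply unchanged. Their arguments about arbitrary databases only use the facts located at nulls and the finiteness of the remaining ones. In the particular databases that we construct, the last argument is $\star$.

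**Counter Machines.** A *counter machine* has finitely many states and finitely many counters over $\mathbb N$. Each non-halting state $q$ tests one counter $i$. It has a transition $(q,0)$, taken if the counter is zero, and a transition $(q,+)$, taken otherwise. A transition $t$ has a target state and adds $u_j(t)\in\{-1,0,1\}$ to each counter $j$. Only $(q,+)$ may decrement, and only the tested counter.

A Turing machine is *total* if it halts on every input $n\in\mathbb N$. Totality is $\Pi^0_2$-complete. We use it in the following standard form (compare [15]).

**Lemma 3.** *From a Turing machine $M$ one can compute a counter machine $N_M$ with a state $q_0$ such that:*

1. *if $M$ is total, then $N_M$ has no infinite run, from any configuration;*
2. *if $M$ does not halt on $n$, then the run of $N_M$ from $q_0$ with counters $(n,0,\dots,0)$ is infinite.*

*Proof.* The first two counters hold an input $n$ and a budget $b$. From $q_0$, the machine clears all other counters, increments $b$, and makes copies of $n$ and $b$. It then runs a counter simulation of $M$ on the copy of $n$, decrementing the copy of $b$ at each instruction. It halts if $M$ does, and returns to $q_0$ when that copy is zero.

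Every inner loop decrements a counter that it does not increment, so every run halts or reaches $q_0$. From then on $n$ is fixed and $b$ grows with each visit to $q_0$. ∎

## 3 Related Work

**Arbitrary Rules.** Termination on all databases is undecidable for all standard chase variants [8, 10]. For the restricted chase, the $\Pi^1_1$-completeness results and the breadth-first upper bounds in Table 1 are from [5]. Almost-sure termination of general probabilistic programs is $\Pi^0_2$-complete [13], and our upper bound for the random chase uses the same argument.

| | KB, arbitrary rules | Rule set, arbitrary rules | Rule set, constant-free single-head guarded rules |
|---|---|---|---|
| All fair derivations | $\Pi^1_1$-complete [5] | $\Pi^1_1$-complete [5] | decidable [9] |
| All breadth-first sequences | RE-complete | $\Pi^0_2$-complete | $\Pi^0_2$-complete |
| Random, almost surely | $\Pi^0_2$-complete | $\Pi^0_2$-complete | $\Pi^0_2$-complete |

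*Table 1. Termination of the restricted chase. The last two rows follow from Theorems 4 and 7.*

**Syntactic Fragments.** For guarded rules, oblivious and semi-oblivious termination on all databases are decidable [3]. So are semi-oblivious and core chase termination on a given database [4, 12]. Fair restricted termination on all databases is decidable for single-head linear rules [17], single-head guarded and sticky rules [9], and multi-head linear rules [7]. Larroque and Manière [16] construct a special class of rule sets with decidable query entailment and undecidable chase termination. For the two conditions studied here, guarded rules are already such a class.

**Techniques.** Blocking by an edge to $\star$ is a local form of the emergency brake [14]. Representing counters as differences of accumulated weights is familiar from weighted automata [1]. Counter machines have been simulated under random scheduling in population protocols and reaction networks [2, 21], where any two particles can interact. From probability theory we borrow Lindley's recursion [18], spines of branching processes [20], and the weighted second-moment method on trees [19].

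## 4 Breadth-First Termination

**Theorem 4.** *The class $\mathsf{CTR}^{b1r}_\forall$ is $\Pi^0_2$-complete, and $\mathsf{CTK}^{b1r}_\forall$ is RE-complete. Hardness holds for single-head guarded rules, either with arity at most two and one constant, or with arity at most three and no constants.*

The upper bounds are proved in [5, Section 6]. For hardness, we map a Turing machine $M$ to a rule set $\Sigma_M$ and databases $D_n$. By Lemmas 5 and 6 below, $\Sigma_M\in\mathsf{CTR}^{b1r}_\forall$ if and only if $M$ is total. If $M$ ignores its input, the same lemmas show that $\langle\Sigma_M,D_0\rangle\in\mathsf{CTK}^{b1r}_\forall$ if and only if $M$ halts.

**The Reduction.** Let $N_M$ have counters $1,\dots,k-1$. Add a counter $k$ that is never changed. Before each of its original steps, let the machine test counter $k$ and halt if it is positive. We also add two transitions without a source state. The transition $\mathit{inc}$ increments counter 1 and has no target. The transition $\mathit{go}$ changes nothing and leads to the initial state.

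There is a runner $j$ for each counter $j$. There is also a runner $0$, the *clock*, for which $u_0(t)=0$ for all $t$. For every runner $j$ and transition $t$, take the rules
$$P_j^l(x)\to P_j^{l+1}(x)\qquad(0\le l<6),\tag{1}$$
$$P_j^6(x)\wedge E_t(x,y)\Rightarrow^{16+8u_j(t)}P_j^0(y).\tag{2}$$
A runner thus needs $22+8u_j(t)$ rules to get from one term to the next. For $j<k$, we double each of these rules. For $j=k$, we replace each of them by a chain of $k+1$ rules. Runner $k$ is called the *treadmill*.

For every non-halting state $q$, with tested counter $i$, and every transition $s$ with target $q$, add
$$E_s(z,x)\wedge P_0^0(x)\wedge P_i^0(x)\to E_{q,+}(x,\star),\tag{3}$$
$$E_s(z,x)\wedge P_0^2(x)\to E_{q,0}(x,\star),\tag{4}$$
$$E_{q,+}(x,\star)\to\exists y.\,E_{q,0}(x,y),\qquad E_{q,0}(x,\star)\to\exists y.\,E_{q,+}(x,y).\tag{5}$$
This completes $\Sigma_M$. The database $D_n$ contains all facts over the single term $\star$, the facts $P_j^0(a_0)$ for all $j$, the facts $E_{\mathit{inc}}(a_{l-1},a_l)$ for $1\le l\le n$, and $E_{\mathit{go}}(a_n,a_{n+1})$.

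A pair of twins extends the deadline by two steps but needs only one. The treadmill has to keep up with the clock, and for this it needs every step saved in this way.

**Correctness of the Reduction.**

**Lemma 5.** *If $M$ does not halt on $n$, then $\langle\Sigma_M,D_n\rangle$ has an infinite breadth-first chase sequence.*

*Proof.* Triggers whose head is located at $\star$ are obsolete from the start. We keep the active triggers in a first-in first-out queue, where two twins share one entry. The treadmill has one entry, which stands for its current trigger and returns to the back after being served. To serve a pair of twins, make one treadmill step and then apply one twin. To serve any other entry, apply its trigger. Round 1 serves the initial entries, and round $r+1$ serves those enqueued during round $r$.

As long as no runner has to wait for an edge, every round advances each runner $j<k$ by one step and the treadmill by $k+1$ steps. Let $p_j(x)$ be the round in which $P_j^0(x)$ is derived. We show by induction that the $l$-th configuration $(q,\vec c)$ of the infinite run is represented by a term $x$, in the sense that its incoming edge has target $q$ and $p_j(x)=p_0(x)+8c_j$ for all counters $j$. Initially, $x=a_{n+1}$.

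Let $q$ test $i$, and put $p=p_0(x)$.

- If $c_i=0$, then (3) is applied in round $p+1$. The $(q,0)$-child is created in round $p+2$, before (4) is applied in round $p+3$.
- If $c_i>0$, then (4) is applied in round $p+3$. The $(q,+)$-child is created in round $p+4$, and (3) is not applied before round $p+9$.

In both cases the other existential trigger is obsolete by the time it is loaded. The child exists before any $P_j^6(x)$ is derived, so no runner waits. By (1) and (2), the child represents the next configuration. This also shows that every entry is active when it is served, so we obtain an infinite derivation.

At any moment, the number $n_i$ of active triggers is the number of entries plus the number of pairs. Serving all current entries takes at most $n_i$ steps and makes all of these triggers obsolete. Hence the derivation is breadth-first. ∎

**Lemma 6.** *If $\langle\Sigma_M,D\rangle$ has an infinite breadth-first chase sequence for some database $D$, then $M$ is not total.*

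*Proof.* At a null $x$, rules (3)–(5) can only be applied for the target $q$ of its incoming edge. A $(q,0)$-child requires $E_{q,+}(x,\star)$ to be present while $E_{q,0}(x,\star)$ is absent, and a $(q,+)$-child requires the opposite. So $x$ has at most one child. The nulls therefore form finitely many paths, of which $m\ge1$ are infinite.

All but finitely many facts are located on the infinite paths. An active trigger eventually becomes obsolete through a new fact at the location of its head. So, from some step on, the heads of all active triggers are located on infinite paths. From that step on, cut the sequence into *phases*: the phase that starts at $F_i$ has $n_i$ steps. A step is *early* if its trigger was not active at the start of its phase.

*The supply of early steps.* On one path, the facts of one runner form a sequence in which each can only be derived from its predecessor. So at any time this runner has at most one active trigger or pair of twins on that path. Let $a_r\le km$ be the number of pairs active at the start of phase $r$.

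Every trigger active at the start of a phase is applied in that phase, unless its twin is. For a rule without existential variables, no other trigger can produce its head. For (5), blocking the trigger would leave its location childless, which is impossible on an infinite path. Hence phase $r$ has exactly $a_r$ early steps.

*The demand for early steps.* Let $x_0,x_1,\dots$ be an infinite path. Each $P_0^0(x_l)$ is derived, since (3) and (4) both depend on it. Suppose it is present at the end of phase $r$. Then $E_{q,0}(x_l,\star)$ is present by phase $r+3$, and both existential triggers at $x_l$ are obsolete by phase $r+4$. So $x_{l+1}$ exists by then, and $P_0^0(x_{l+1})$ is present by phase $r+22$. Thus $x_l$ is created by phase $22l+O(1)$.

Every second edge of the path is the zero outcome of a test on counter $k$. By (3) and (5), such an edge is created only after the treadmill has reached its source. The treadmill needs $22(k+1)$ steps per edge, so it makes at least $(k+1)R-O(1)$ steps on this path in the first $R$ phases. At most $R$ of these are not early.

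Together, the treadmills make at least $kmR-O(1)$ early steps in the first $R$ phases. The total number of early steps is $\sum_{r\le R}a_r\le kmR$. Consequently, in all sufficiently late phases, $a_r=km$ and only treadmill steps are early. In these phases, every runner $j<k$ makes exactly one step on every infinite path.

*Extracting a run.* For a sufficiently deep term $x$ of an infinite path and $j<k$, let $p_j(x)$ be the phase in which $P_j^0(x)$ is derived. Put
$$\lambda_j(x)=p_j(x)-p_0(x),\qquad c_j(x)=\lceil(\lambda_j(x)-2)/8\rceil.$$
If $y$ is the $t$-child of $x$, then $c_j(y)=c_j(x)+u_j(t)$ by (1) and (2). Runner $j$ never waits, so $y$ is created by phase $p_j(x)+6$. It is not created before phase $p_0(x)+2$. Hence $\lambda_j(x)\ge-4$ and $c_j(x)\ge0$.

Suppose the state of $x$ tests a counter $i<k$. Rule (3) is applied in phase $\max(p_0(x),p_i(x))+1$, and rule (4) in phase $p_0(x)+3$. The child is created between these two steps, and its creation is not early. So the two phases differ. The zero outcome therefore implies $\lambda_i(x)\le1$ and $c_i(x)=0$. The positive outcome implies $\lambda_i(x)\ge3$ and $c_i(x)\ge1$.

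Dropping the tests on counter $k$, we obtain an infinite run of $N_M$. By Lemma 3, $M$ is not total. ∎

## 5 Almost-Sure Termination

**Theorem 7.** *The classes $\mathsf{CTR}^{rnd}$ and $\mathsf{CTK}^{rnd}$ are $\Pi^0_2$-complete. Hardness holds for single-head guarded rules, either with arity at most two and one constant, or with arity at most three and no constants.*

The theorem follows from the next two statements.

**Lemma 8.** *Both classes are in $\Pi^0_2$.*

*Proof.* The probability $p_n(D)$ that the random chase of $\langle\Sigma,D\rangle$ stops within $n$ steps is a computable rational number. Almost-sure termination means $\forall l\,\exists n.\ p_n(D)>1-2^{-l}$. For rule sets, we also quantify universally over $D$. ∎

**Proposition 9.** *From a Turing machine $M$ one can compute a guarded rule set $\Sigma'_M$ of the form described in Section 2 and a database $D_M$ such that:*

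1. *if $M$ is total, then $\Sigma'_M\in\mathsf{CTR}^{rnd}$;*
2. *if $M$ is not total, then $\langle\Sigma'_M,D_M\rangle\notin\mathsf{CTK}^{rnd}$.*

The rest of this section proves the proposition. We first make $N_M$ tolerate summable errors. We then store its registers in exponential scale and let the scale grow, so that the relative errors caused by random timing become summable.

### Machines that Tolerate Errors

**Definition 10.** A *comparison machine* has finitely many states and real registers $r_0,\dots,r_k$. Each non-halting state names two indices $a\ne b$ and has two transitions, "$a\le b$" and "$b\le a$". Each transition has a target state and a vector $v\in\mathbb Z^{k+1}$.

A step *with error $\varepsilon$* may take "$a\le b$" only if $r_a\le r_b+\varepsilon$, and symmetrically. It changes each $r_j$ by an amount within $\varepsilon$ of $v_j$. The *total error* of a run is the sum of the errors of its steps.

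**Lemma 11.** *From $M$ one can compute a comparison machine with the following properties.*

1. *If $M$ is total, there is no infinite run with finite total error.*
2. *If $M$ is not total, there is $r\in\mathbb Z^{k+1}$ with the following property. No run of total error at most $1/4$ reaches a halting state if it starts in the initial state, coordinatewise within $1/8$ of $r+(h,\dots,h)$ for some $h$.*
3. *Over all transitions, the numbers $2^{v_j}$ are integers whose minimum $g$ and maximum $G$ satisfy $(g-1)^2\ge4(G+1)$.*

*Proof.* Let $N_M$ have counters $1,\dots,k$, and represent the value $c_j$ by $r_j-r_0=4c_j$. To test counter $i$, compare $r_i-r_0$ with $3$, $1$ and $-1$, by shifting $r_0$ temporarily. (A shift alone is a comparison whose two transitions agree.) Take the positive transition of $N_M$ if the answer is "at least 3". Take the zero transition if the answers are "at most 3", "at most 1" and "at least $-1$". Halt in all other cases. For the chosen transition $t$, add $4u_j(t)$ to each $r_j$ with $j\ge1$.

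For (1), suppose there is such a run. Take a suffix of total error at most $1/4$ that begins with a simulated step. Choose integers $c_j$ with $|r_j-r_0-4c_j|\le2$, and update them exactly along the run. Errors, including the error of the current comparison, add at most $1/2$ to this discrepancy. So a positive outcome implies $4c_i\ge1/2$, and a zero outcome implies $|4c_i|\le7/2$. That is, $c_i\ge1$ and $c_i=0$ respectively.

In particular, a counter is non-negative from its first test on. A counter that is never tested may be given any initial value. So a suffix of the run yields an infinite run of $N_M$, which contradicts Lemma 3.

For (2), let $r$ represent the initial configuration of an infinite run of $N_M$. The discrepancy never exceeds $3/4$, so all tests are answered correctly.

For (3), add a large constant to all entries of all vectors. This changes neither the differences between registers nor $G/g$. ∎

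### The Reduction

We compile the comparison machine into a finite graph of states and transitions. It works on *counters* $X_0,\dots,X_k$, $H_0,\dots,H_k$, $U$ and $Z$. A transition $t$ carries an update $u_j(t)\ge-1$ for every counter $j$. There are three kinds of states.

- A *halting state* has no transitions.
- A *split state* has $\Lambda:=G+2$ transitions, all with the same target and zero update.
- A *loop state* watches a set $I$ of one or two counters. It has two *repeat* transitions back to itself. They have the same update, which is $-1$ on $I$ and non-negative elsewhere. It also has one *exit* transition for each $i\in I$, with zero update unless stated otherwise.

To *empty $C$ into $C'$ at rate $c$* is to run a loop that watches $C$ and adds $c$ to $C'$. The default rate is 1. A state of the comparison machine with indices $a,b$ is compiled into the following *pass*.

1. Go through a split state.
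2. Empty $Z$, and then $U$, into all the $X_j$ simultaneously. Empty each $H_j$ into $X_j$.
3. Run a loop that watches $X_a$ and $X_b$ and increments $H_a$ and $H_b$. The exit for $X_a$ selects "$a\le b$", and the other exit selects "$b\le a$". Let $v$ be the vector of the selected transition.
4. Empty each $X_j$ into $H_j$. Then empty each $H_j$ into $X_j$ at rate $2^{v_j}$.
5. Empty $U$ into $Z$ at rate $A$. The exit also adds $A$ to $Z$. It leads to the pass of the selected target, or to a halting state if that target is halting.

The large integer $A$ is fixed after Lemma 15. At the start of Stage 5, the counter $U$ contains nothing but noise. Amplifying this noise is what allows the simulation to recover from an arbitrary state.

Add a transition $\mathit{go}$ with no source and zero update that leads to the initial pass. For a transition $t$ with source $q$, let $\varphi_t(x)$ be $Q_q(x)\wedge P_i(x)$ if $t$ is the exit for $i$, and $Q_q(x)$ otherwise. The rule set $\Sigma'_M$ consists of the following rules.
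$$P_j(x)\wedge E_t(x,y)\Rightarrow^{2+u_j(t)}P_j(y)\qquad\text{for all counters } j\text{ and all } t,\tag{6}$$
$$E_t(x,y)\to C_q(y)\qquad\text{if } q\text{ is the target of } t,\tag{7}$$
$$C_q(x)\to Q_q(x)\qquad\text{doubled, for all } q,\tag{8}$$
$$\varphi_t(x)\to\exists y.\,E_t(x,y)\qquad\text{for } t\ne\mathit{go},\tag{9}$$
$$\varphi_{t'}(x)\to E_t(x,\star)\qquad\text{if } t\ne t'\text{ leave the same loop state}.\tag{10}$$
Instances of (10) that coincide are kept as twins. The database $D_M$ contains all facts over $\star$, the facts $P_j(c)$ for all $j$, and $E_{\mathit{go}}(c,c')$.

### The Chase as a Branching Process

Give every trigger an independent exponential delay of rate 1. Apply it that long after it becomes loaded, provided that it is still active. By memorylessness, the resulting sequence of applications is the random chase. Since $n_i=O(i+1)$, almost surely only finitely many steps happen in finite time.

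Write $z^+=\max(z,0)$. The *type* of a null $x$ consists of the target $q$ of its incoming edge and the *lags*
$$\lambda_j=\big(\text{time of }P_j(x)-\text{time of }Q_q(x)\big)^+\in[0,\infty].$$
Suppose that the $t$-child of $x$ is created $\omega$ time units after $Q_q(x)$. By (6)–(8), its lags are
$$\lambda'_j=\big((\lambda_j-\omega)^++\xi_j-\zeta\big)^+.\tag{11}$$
Here $\xi_j$ is a sum of $2+u_j(t)$ exponentials of rate 1. The variable $\zeta$ is the sum of exponentials of rates 1 and 2, and has mean $3/2$. All of these are independent.

The existence and creation times of the children depend only on the type of $x$ and on the delays of (9) and (10) at $x$. We thus obtain a branching process in which the subtrees of a generation are independent given the types of their roots. For $D_M$, all facts over $\star$ are present from the start, and the descendants of $c'$ form exactly this process.

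For an arbitrary database, new facts at $\star$ may feed back into the children of $\star$. However, every derivation has a step after which no fact located at a constant is added. There are countably many finite prefixes, up to the names of nulls. By the Markov property, it suffices to prove almost-sure termination after each such prefix, with all triggers whose head is located at a constant disabled. The new nulls then form finitely many copies of our branching process. So for Proposition 9(1) it suffices to show that *the process is almost surely finite for every root type*.

The *spine* is the following Markov chain on types.

- In a halting state, it stops.
- In a split state, it takes a uniformly random transition, with $\omega$ exponential of rate 1.
- In a loop state, it draws an exponential $\eta$ of rate 2 and exponentials $\eta_i$ of rate 1 for $i\in I$. Let $\omega$ be the least of $\eta$ and the numbers $\lambda_i+\eta_i$. If $\omega=\eta$, it takes a random repeat transition. Otherwise it takes the exit for the minimising $i$.

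The lags are then updated by (11). The *history* of a node is the sequence of types and transitions from the root to that node. Its *weight* is $W=\Lambda^s$, where $s$ is the number of split transitions in the history.

**Lemma 12.** *For every non-negative measurable function $f$ on histories,*
$$\mathbb E\sum_{x\text{ in generation }n}\frac{f(\text{history of }x)}{W(x)}=\mathbb E\,f(\text{first }n\text{ steps of the spine}),$$
*where $f$ counts as $0$ if the spine stops earlier.*

*Proof.* By the branching property and induction, it suffices to consider one step. In a split state all $\Lambda$ children are created, and the weight compensates for this.

In a loop state, let $T_t$ be the time at which $\varphi_t(x)$ becomes true. The $t$-child is created exactly if $T_t$ plus an exponential is smaller than $T_{t'}$ plus another exponential for every $t'\ne t$, all of these being independent. For each fixed $t$, this event and the creation time have the same joint law as a win by $t$ in a single race with one exponential per transition. That race is the step of the spine. ∎

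### Analysis of One Pass

We write $\mathcal O(f)$ for a random variable $\chi$ such that, for every $p$, the moment $\mathbb E|\chi/f|^p$ is bounded independently of the starting type. Equivalently, $\Pr[|\chi|>yf]\le C_py^{-p}$ for all $p$ and $y$.

**Lemma 13.** *Let the spine be in a loop state with repeat update $u$ and finite lags $\lambda$. Put $\mu=\min_{i\in I}\lambda_i$ and $f=\sqrt{\mu+1}$. The spine leaves the loop after $\mu+\mathcal O(f)$ steps, with lags $\lambda+\mu u+\mathcal O(f)$, by the exit for some $i$ with $\lambda_i=\mu+\mathcal O(f)$.*

*Proof.* Let $n$ be the number of steps. We first show the crude bound
$$n=\mathcal O(1+\lambda_i)\quad\text{for each }i\in I.\tag{12}$$
In a repeat step, (11) gives $\lambda_i'-\lambda_i\le\max(\xi_i-\zeta-\eta,\ \xi_i-\lambda_i)$. The first term has mean $-1$. Choose $L$ such that $\max(\xi_i-\zeta-\eta,\ \xi_i-L)$ has negative mean. This controls the case $\lambda_i\ge L$. If $\lambda_i\le L$, the probability of exiting is bounded away from zero, and the increase is at most $\xi_i$, which is independent of the race. So there are $\theta>0$ and $\kappa<1$ such that, in both cases,
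$$\mathbb E\big[e^{\theta\lambda_i'};\ \text{no exit}\big]\le\kappa\, e^{\theta\lambda_i}.$$
Iterating gives $\Pr[n>m]\le\kappa^me^{\theta\lambda_i}$, which proves (12).

Let $\lambda_j(m)$ be the lag after $m$ steps if the spine is forced to repeat, with $\omega=\eta$. It arises from $\lambda_j$ by adding $2m$ independent increments, alternately $-\eta$ and $\xi_j-\zeta$, and truncating at zero after each. Their means are $-1/2$ and $u_j+1/2$. Hence $\lambda_j(m)$ is the largest of the following numbers: $\lambda_j$ plus the sum of all increments, and the sums of the possibly empty suffixes.

Let $R_m$ be 1 plus the largest deviation from its mean of a sum of consecutive increments among the first $2m$, over all $j$. Then
$$|\lambda_j(m)-(\lambda_j+mu_j)^+|\le R_m.\tag{13}$$
The inequalities of Doob and Marcinkiewicz–Zygmund give $R_m=\mathcal O(\sqrt{m+1})$.

At $m=\lceil\mu\rceil$, some watched lag is $\mathcal O(f)$ by (13). Applying (12) from there gives $n\le\mu+\mathcal O(f)$. Also $R_n=\mathcal O(f)$, because
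$$\Pr[R_n>yf]\le\Pr[n>yf^2]+\Pr[R_{\lceil yf^2\rceil}>yf].$$
An exit for $i$ requires $\lambda_i(n-1)<\eta\le R_n$. By (13), we get $\mu\le\lambda_i\le n+2R_n$. This proves the claims about $n$ and $\lambda_i$. The claim about the final lags follows from (13), since $\lambda+\mu u\ge0$ and the exit step changes the lags by $\mathcal O(f)$. ∎

A node in a split state is a *checkpoint*. For finite lags, define
$$V_j=\lambda_{X_j}+\lambda_{H_j}+\lambda_U+\lambda_Z,\qquad S=1+\max_jV_j,\qquad\rho=\frac{\min_jV_j}{\sqrt S}.$$
The number $V_j$ represents $2^{r_j}$. The noise in a pass has order $\sqrt S$, so $\rho$ is the ratio of signal to noise.

Consider a pass from a checkpoint, and use primes for the values at its end. Let $\Delta\ge0$ be the least number such that
$$|V'_j-2^{v_j}V_j-\lambda'_Z|\le\Delta\sqrt S\quad\text{for all }j,$$
and $V_a\le V_b+\Delta\sqrt S$ if "$a\le b$" was selected (symmetrically otherwise). Put $\Gamma=\Delta+\lambda'_Z/\sqrt S$.

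**Lemma 14.** *For a pass that starts with finite lags, the following hold.*

1. *On the spine, the pass has $\mathcal O(S)$ steps and $\Gamma=\mathcal O(1)$. Moreover, $\Delta=\mathcal O(1)$ with constants that do not depend on $A$.*
2. *If $\Delta\le\rho$, then $\rho'\ge2\rho$.*
3. *If $\rho>0$ and $\Gamma\le\rho$, then the numbers $r_j=\log_2V_j$ make a step of the comparison machine with error $2\Gamma/\rho$.*

*Proof.* (1) Apply Lemma 13 to each of the boundedly many loops. Each starts with $\mu=\mathcal O(S)$, and each map $\lambda\mapsto\lambda+\mu u$ is Lipschitz. So the following hold up to $\mathcal O(\sqrt S)$. After Stage 2, the lag of $X_j$ is $V_j$ and all other lags are zero. Stage 3 exits for the smaller of $V_a$ and $V_b$. After Stage 4, the lag of $X_j$ is $2^{v_j}V_j$ and all other lags are zero. Stage 5 therefore has $\mathcal O(\sqrt S)$ steps and changes each lag by $\mathcal O(\sqrt S)$.

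Within the pass, $A$ only affects the lag of $Z$ in Stage 5, where $Z$ is not watched. This lag cancels in $V'_j-\lambda'_Z$, so the law of $\Delta$ does not depend on $A$.

(2) Let $m=\min_jV_j$, so that $\Delta\sqrt S\le m$. Then $m'\ge(g-1)m+\lambda'_Z$ and $S'\le(G+1)S+\lambda'_Z$. Using Lemma 11(3), $m^2=\rho^2S$ and $m\ge\rho^2$, we get
$$m'^2\ge4(G+1)m^2+4m\lambda'_Z\ge4\rho^2S'.$$

(3) Put $\varepsilon=\Gamma/\rho\le1$. Then $|V'_j-2^{v_j}V_j|\le\varepsilon V_j$, and "$a\le b$" implies $V_a\le(1+\varepsilon)V_b$. Take logarithms, using $2^{v_j}\ge3$. ∎

Once $\rho$ is large, it is thus likely to keep doubling. The next lemma makes it large in a single pass.

**Lemma 15.** *For all $\alpha,\delta>0$ there is an $A$ such that, on the spine, $\Pr[\rho'<\alpha]\le\delta$ from every checkpoint with finite lags.*

*Proof.* During Stages 3 and 4, the counter $U$ has update zero and $\omega\le\eta$. By (11), its lag after $m$ steps of these stages is at least $L_m$, where $L_0=0$ and $L_{m+1}=(L_m+d_m)^+$. Here the $d_m$ are independent copies of $\xi_U-\zeta-\eta$, which has mean zero and variance $\sigma^2>0$.

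The variable $L_m$ has the law of the maximum of the partial sums of length at most $m$. By the Erdős–Kac theorem [6], $L_m/(\sigma\sqrt m)$ converges in law to the absolute value of a standard normal variable.

By Lemma 13, the two stages take $n=n_0+\mathcal O(\sqrt S)$ steps, where $n_0=\lfloor2\sum_jV_j-\min(V_a,V_b)\rfloor$. For large $S$, the number $n_0$ has order $S$. With probability tending to one, $|n-n_0|\le S^{3/4}$. By Kolmogorov's inequality on this window, $(L_n-L_{n_0})/\sqrt S\to0$ in probability as $S\to\infty$, uniformly in the starting type.

Let $\ell$ be the number of steps in Stage 5. The limit law above has no atom at zero. With Lemma 13, this gives $\varepsilon>0$ and $S_0$ such that
$$\Pr[\ell<\varepsilon\sqrt S]\le\delta/4\tag{14}$$
whenever $S\ge S_0$. Since $\ell\ge1$, decreasing $\varepsilon$ makes (14) true for all $S$. None of this depends on $A$.

By (11), $\lambda'_Z$ is at least a sum of $A\ell$ exponentials of rate 1, plus a sum of $\ell$ variables distributed like $d_m$. The exponentials are independent of $\ell$. By Chebyshev's inequality, the first sum is at least $A\ell/2$ except with probability $4/A$. The second sum is $\mathcal O(\sqrt S)$, independently of $A$.

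Choose $y$ such that, except with probability $\delta/2$, the second sum is at least $-y\sqrt S$ and $\Delta\le y$. Put $\beta=A\varepsilon/2-y$, and let $A$ be so large that $4/A\le\delta/4$ and $\beta\ge2y$. With probability at least $1-\delta$,
$$\lambda'_Z\ge\beta\sqrt S,\qquad\min_jV'_j\ge\lambda'_Z/2,\qquad S'\le(G+y)S+\lambda'_Z.$$
Then $1/\rho'^2\le4(G+y)/\beta^2+4/\beta$, which is at most $1/\alpha^2$ for large $A$. ∎

**Choice of $A$.** Take $p$ with $2^p\ge2\Lambda$. By Lemma 14(1), $\Pr[\Delta>y]\le C_py^{-p}$ with $C_p$ independent of $A$. First choose $\alpha$, and then $A$ by Lemma 15, such that
$$\sum_{s\ge2}\Lambda^sC_p(2^{s-1}\alpha)^{-p}\le\frac14,\qquad\Pr[\rho'<2\alpha]\le\frac1{4\Lambda}.\tag{15}$$
These choices are effective. The moment bounds come from explicit inequalities. The limit theorem concerns one fixed random walk, which does not depend on $M$, and we only need $\varepsilon$ and $m_0$ with $\Pr[L_m<\varepsilon\sqrt m]\le\delta$ for all $m\ge m_0$. To compute them, cut the walk into $l$ equal blocks. By the Berry–Esseen theorem, the maximum over the $l$ block ends converges at a computable rate, after scaling, to the maximum of an $l$-step Gaussian walk. For the latter, suitable $l$ and $\varepsilon$ can be found by numerical search.

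### Correctness of the Reduction

**Lemma 16.** *If $M$ is total, the branching process is almost surely finite for every root type.*

*Proof.* By König's lemma, it suffices to exclude infinite branches. A repeat child is created only if its trigger for (9) beats the trigger for (10) that belongs to the other repeat transition. These events are independent and have probability $1/2$. So the descendants of a node along repeat transitions lie in a Galton–Watson tree with mean offspring one and positive variance. Such a tree is almost surely finite [11].

There are countably many possible nodes. Hence, almost surely, every infinite branch completes infinitely many passes. In each pass, every counter is the only watched counter of some loop. An infinite lag stays infinite and prevents the exit from that loop. So all lags on such a branch are finite. By the branching property, we may now assume that the root is a checkpoint with finite lags.

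Start an *attempt* at the root. An attempt started at $x$ *fails* at a checkpoint $y$ that lies $s\ge1$ passes below $x$ if $\rho(y)<2^s\alpha$ and the attempt has not failed between $x$ and $y$. In this case, start a new attempt at $y$.

By Lemma 14(2), a failure with $s\ge2$ requires $\Delta>2^{s-1}\alpha$ in the last pass. By Lemma 12, summed over all generations, and by (15), an attempt fails at no more than $1/4+1/4$ checkpoints in expectation. The expected total number of attempts is thus at most 2. So, almost surely, every infinite branch has a last attempt. Its $s$-th checkpoint then satisfies $\rho\ge c\,2^s$ for some $c>0$ and all large $s$.

By Lemmas 12 and 14(1), for every $p$ the expected number of $s$-th checkpoints whose preceding pass has $\Gamma>(3/2)^s$ is $O(\Lambda^s(2/3)^{ps})$. For large $p$ this is summable, so almost surely there are only finitely many such checkpoints.

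On every infinite branch, the ratios $\Gamma/\rho$ are therefore eventually $O((3/4)^s)$. By Lemma 14(3), a suffix of the branch is an infinite run of the comparison machine with finite total error. This contradicts Lemma 11(1). ∎

**Lemma 17.** *If $M$ is not total, the random chase of $\langle\Sigma'_M,D_M\rangle$ is infinite with positive probability.*

*Proof.* Take $r$ from Lemma 11(2), and a large integer $h$. The lags of $c'$ have a positive joint density on the open positive orthant. So, with positive probability, $2^{r_j+h}\le V_j\le2^{r_j+h}+4$ for all $j$. Fix such a root type. Its ratio $\rho_0$ tends to infinity with $h$.

*The spine can run forever.* Number the passes from 0, and let $\Gamma_s,\rho_s,S_s$ refer to pass $s$. By Lemma 14(1), for large $h$ there is positive probability that $\Gamma_s\le(3/2)^s\sqrt{\rho_0}$ in every pass that takes place. On this event, Lemma 14(2) gives $\rho_s\ge2^s\rho_0$. By Lemma 14(3), the passes form a run of total error at most $8/\sqrt{\rho_0}\le1/4$. By Lemma 11(2), the spine never halts.

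*The weights outgrow the lengths of the passes.* By Lemma 14(1), there are constants $C,C'$ with
$$\mathbb E[S_{s+1}\mid\text{past}]\le GS_s+C\sqrt{S_s}\le(G+1)S_s+C'.$$
So the expected length of pass $s$ is $O((G+1)^s)$. Its nodes have weight at least $\Lambda^s=(G+2)^s$. Hence the sum of $1/W$ along the spine is almost surely finite. Choose $B$ such that, with probability $\pi>0$, the spine never halts and this sum is at most $B$.

*The tree can survive.* Call a node *cheap* if the sum of $1/W$ over the node and its ancestors is at most $B$. Let $Y_n$ be the sum of $1/W(x)$ over the cheap nodes $x$ of generation $n$. By Lemma 12, $\mathbb E Y_n\ge\pi$.

To bound $\mathbb EY_n^2$, group pairs of cheap nodes by their last common ancestor $z$, which is also cheap. Either both nodes equal $z$, or they lie below two distinct children of $z$. Given the types of these children, their subtrees are independent. By Lemma 12, each contributes at most $1/W(z)$ to $Y_n$ in expectation. A node has at most $\Lambda$ children. Applying Lemma 12 once more, we get
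$$\mathbb EY_n^2\le\Lambda^2\;\mathbb E\sum_{z\text{ cheap}}\frac1{W(z)^2}=\Lambda^2\;\mathbb E\sum_{\substack{z\text{ cheap}\\\text{on the spine}}}\frac1{W(z)}\le\Lambda^2B.$$
By the Cauchy–Schwarz inequality, generation $n$ is non-empty with probability at least $\pi^2/(\Lambda^2B)$. This bound does not depend on $n$, so the tree is infinite with positive probability. ∎

Lemmas 16 and 17 prove Proposition 9, and with it Theorem 7.

## 6 Open Problems

Our runners use a join to cross an edge, so the reductions do not apply to linear rules. Are breadth-first and almost-sure termination decidable for them, as fair termination is [7]?

Both proofs also rest on an exact balance. Section 4 uses the precise deadline $n_i$, together with the fact that twins are counted separately. It leaves open what happens for more generous deadlines, such as $n_i^2$. Section 5 uses critical branching, whose trees are almost surely finite but have infinite expected size. It therefore leaves open whether one can decide, for guarded rules, that the random chase has finite expected length on every database.
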